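\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}

\begin{document}

\title{The Price of an Unknown Terminal Time in\\ Online Updating Nonparametric Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best bandwidth of a nonparametric estimator depends on the final sample size. Lin, Li and Lu (2020) left open whether an online updating estimator can match it when the stream has no known end. This paper settles the question for Gaussian regression, over all updating rules with a given number of bits of memory. At a point, $O(\log n)$ bits give the shortest honest equal-tailed confidence interval if the terminal time is known. If it is unknown, the best interval obtainable with $L\log n$ bits is longer by a factor $1+\Theta(L^{-3})$. For the whole curve, we find the exact asymptotic minimax risk over a Sobolev ellipsoid of smoothness $s$ for every memory budget of order $n^{1/(2s+1)}\log n$, with and without a known terminal time. Pinsker's constant is reached at a finite budget in the first case and at no such budget in the second. With $\kappa$ times the former budget, the smallest relative excess risk is asymptotic to $s\kappa^{-(2s+1)}/\{(3s+2)(4s+2)\}$ as $\kappa\to\infty$. In both problems the bounds are attained by renewable weighted sums.

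{\it Key words: Streaming data set; Renewable weighted sum; Oracle bandwidth; Memory constraint; Pinsker's constant.}
\end{abstract}

\section{Introduction}

In a streaming environment the observations come in batches, and each batch is discarded once a summary has been updated. For parametric models this need not cost any efficiency (Schifano et al., 2016; Luo and Song, 2020). Lin, Li and Lu (2020) carried the idea over to nonparametric models through renewable weighted sums (RWS), and met a new obstacle. The best bandwidth depends on the final sample size, so they called it an oracle bandwidth, and judged it ``difficult or impossible'' to reach when the terminal time is not fixed beforehand. This leaves two issues.
\begin{itemize}
\item[1)] Is it impossible? Particular recursions are known to lose efficiency. But an updating rule may store any function of the past, and may use the data to decide what to store.
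\item[2)] If a loss is unavoidable, how small can it be for a given amount of storage? Which rule attains it, and what part does the number of batches play?
\end{itemize}
We resolve both issues for Gaussian regression. The lower bounds cover every randomized rule and restrict only the number of bits kept between batches.
\begin{itemize}
\item[a)] {\it A cubic law at a point.} With a known terminal time, $O(\log n)$ bits reproduce the optimal full-data confidence interval. Without it, the smallest relative excess length with $L\log n$ bits is of exact order $L^{-3}$ (Theorem 1). Also, whatever the kernel, no rule with $O(\log n)$ bits is asymptotically equivalent to the full-data kernel estimator (Theorem 2).
\item[b)] {\it Pinsker's theorem for streams.} For mean integrated squared error we determine the minimax risk, including its constant, as a function of the memory (Theorem 3). The number of batches enters only through the number of bits needed for one running sum.
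\end{itemize}

We briefly review the related works. Hall and Patil (1994) and Kong and Xia (2019) computed the efficiency of recursive kernel estimators, which fix the bandwidth of each observation on arrival. Yang and Yao (2023) kept $L$ candidate bandwidths and obtained efficiency $1-O(1/L)$ relative to the batch estimator. These results concern specific classes of estimators. Zhang and Simon (2022) and Quan and Lin (2024) attained the minimax rate in one pass with about $n^{1/(2s+1)}$ stored numbers, and showed that this memory is minimal up to logarithmic factors. Yi, Wang and Zhao (2026) developed renewable spline estimators for generalized regression. A statement about rates cannot decide the oracle property, which concerns the constant. Zhu and Lafferty (2018) found sharp constants under a bit constraint, but their encoder sees the whole sample.

Memory lower bounds of logarithmic order for sums of independent variables were proved by Braverman, Garg and Woodruff (2020). Wu, Wang and Deng (2026) found the order of the streaming risk for a Gaussian mean with a known horizon. Our Lemma 1 adapts their information inequality.

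Section 2 gives two motivating examples. Section 3 defines the class of rules and introduces the estimators. Section 4 states the theorems, Section 5 evaluates the constants, and Section 6 concludes. The proofs are in the Supplement.

\section{Motivating examples}

Consider the regression model
\begin{equation}\label{model}
Y_i=\alpha(X_i)+\varepsilon_i,\qquad X_i\sim U[0,1],\quad \varepsilon_i\sim N(0,1),
\end{equation}
with all $X_i$ and $\varepsilon_i$ independent. The data arrive in batches ${\bm d}_j=\{(X_i,Y_i):i\in{\bm i}_j\}$, and $n_k=\sum_{j\le k}|{\bm i}_j|$. Throughout, $s$ is a smoothness index, $p=2s+1$, and $\|\cdot\|$ is the norm of $L^2[0,1]$ or $\ell^2$.

We first estimate $\alpha(x_0)$, where $0<x_0<1$ and $\alpha$ differs from a linear function by at most $|x-x_0|^s$. Put
$$G_u(x)=(u-|x-x_0|^s)_+ .$$
This is a kernel with bandwidth $u^{1/s}$, triangular for $s=1$ and Epanechnikov for $s=2$. For small $u$, $\|G_u\|^2=c_su^{p/s}$ with $c_s=4s^2/\{(s+1)p\}$. Fix $\delta\in(0,1/2)$, let $\zeta=\Phi^{-1}(1-\delta)$, and define $r_n^*$ by
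\begin{equation}\label{rstar}
n\,c_s\,(r_n^*)^{p/s}=\zeta^2 .
\end{equation}
For the Nadaraya--Watson (N-W) estimator with weights $G_u$ and $u=r_n^*$, the maximal bias plus $\zeta$ standard deviations is asymptotically
$$\frac{\int G_u(x)|x-x_0|^sdx+\|G_u\|^2}{\int G_u(x)dx}=r_n^* .$$
So the interval of half-length $r_n^*$ misses on each side with probability at most $\delta+o(1)$. No estimator does better. An interval of half-length less than $u$ distinguishes $\alpha=G_u$ from $\alpha=-G_u$, and the best test has average error $\Phi(-\sqrt n\|G_u\|)+o(1)$. These facts are classical (Sacks and Ylvisaker, 1978; Donoho, 1994; Armstrong and Koles\'ar, 2018).

A rule that does not know $n$ must be ready, at time $t$, to supply $\sum_{i\le t}G_u(X_i)Y_i$ for a whole range of $u$. Second differences of $G_u$ in $u$, at relative spacing $1/m$, are about $m$ functions with disjoint supports. Each has squared norm of order $m^{-3}\|G_u\|^2$. This is the source of the cubic law.

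Next we estimate the whole curve $\alpha=\sum_j\theta_j\varphi_j$, where $(\varphi_j)_{j\ge1}$ is the trigonometric basis and $\sum_jj^{2s}\theta_j^2\le Q$. Put
\begin{equation}\label{pinsker}
q_s=\frac{s}{(s+1)p},\qquad d_n=\Big(\frac{nQ}{q_s}\Big)^{1/p},\qquad {\cal R}_n^*=\frac{s}{s+1}\,\frac{d_n}{n}.
\end{equation}
The full-data minimax risk is $(1+o(1)){\cal R}_n^*$. It is attained by shrinking the $j$-th estimated coefficient by the factor $(1-(j/d_n)^s)_+$ (Pinsker, 1980; Efromovich, 1996). If $n$ is known, $d_n$ running sums are enough. If $n$ is unknown and only $\kappa d_t$ sums are available at time $t$, some coefficients needed later go unrecorded. A rule may also share a sum among several coefficients over time, in a way that depends on the data. The problem is to find the best of all such schemes and to show that nothing else beats it.

\section{Renewable weighted sums for perpetual streams}

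\subsection{Online updating rules and their memory}

An {\it online updating rule} has a state $S_k=f_k(S_{k-1},{\bm d}_k,\xi_k)$ in a finite set ${\cal S}_k$. Here $S_0$ is fixed, the $\xi_k$ are independent random seeds, and the $f_k$ are arbitrary measurable maps. The estimator $\widehat\alpha_k$ is a function of $k$ and $S_k$. The time index and the computation within a batch are free.

A {\it perpetual} rule is a single rule that is evaluated at every $k$. Its memory is $M_k=\log_2|{\cal S}_k|$. A {\it fixed-horizon} rule may be designed anew for each terminal batch $k$. Its memory is $M_k=\max_{j\le k}\log_2|{\cal S}_j|$. We measure memory in words of
\begin{equation}\label{word}
b_k=\tfrac12\log_2\min\{k,\ n_k^{2s/p}\}\quad\mbox{bits}.
\end{equation}

\subsection{Method at a point}

Fix an integer $\nu\ge1$. Call $[2^{-j-1},2^{-j}]$ the $j$-th shell, and define $\iota(t)$ by $2^{-\iota(t)-1}<r_t^*\le2^{-\iota(t)}$. At observation $t$ the shells $\iota(t)+l$, $0\le l\le2\nu$, are open, and shell $\iota(t)+l$ is divided into $2^{\nu-\lceil l/2\rceil}$ equal cells. Each open shell keeps two sums at each of its nodes $u$:
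$$A(u)\leftarrow A(u)+G_u(X_t)Y_t,\qquad J(u)\leftarrow J(u)+G_u(X_t).$$
A newly opened shell starts from zero. When a cell is halved, the sums at the new node start from the averages of those at its two neighbours. The estimator is
\begin{equation}\label{local}
\widehat\alpha_k=A(r^*_{n_k})/J(r^*_{n_k}),
\end{equation}
with $A$ and $J$ interpolated linearly in shell $\iota(n_k)$.

At each node, $A(u)/J(u)$ follows the RWS recursion of Lin, Li and Lu (2020). Keeping candidates for future bandwidths is the idea of Yang and Yao (2023). The additions here are the graded grid and the interpolation, which resembles linear binning (Fan and Marron, 1994).

\subsection{Method for the whole curve}

Fix a small $\eta>0$ and large constants $H$ and $m_0$. Epoch $m\ge m_0$ consists of the observations in $(t_m,t_{m+1}]$, where $t_m=\lceil(1+\eta)^m\rceil$. During it, $R_m=\lfloor\kappa d_{t_m}\rfloor$ sums may run at once. If the terminal sample size $n$ is known, take $R_m=\lfloor\kappa\min(d_n,d_{t_m}/\eta)\rfloor$ instead. Group the frequencies into blocks $B_l=[j_l,j_{l+1})$, with $j_1=1$ and $j_{l+1}=\lceil(1+\eta)j_l\rceil$.

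Each epoch has three parts, of relative lengths $\eta$, $\eta$ and $1-2\eta$. In the first two parts the frequencies are treated $R_m$ at a time, and each group has its own equal share of the observations.
\begin{itemize}
\item[1)] {\it Centre.} A rough estimate $\mu=\sum_j\mu_j\varphi_j$, initially zero, is refreshed. For $j\le d_{t_m}$, add to $\mu_j$ the average of $\varphi_j(X_i)(Y_i-\mu(X_i))$. Then move to the nearest point of a fixed net of the ellipsoid.
\item[2)] {\it Energies.} For each block with $j_l\le Hd_{t_m}$ that has not yet been examined, compute two vectors of averages of $\varphi_j(X_i)Y_i$, $j\in B_l$, one from each half of this part. Let $\widehat E_l$ be their inner product, truncated to $[0,Qj_l^{-2s}]$. For $j\in B_l$ set
$$v_j=\widehat E_l/|B_l|+\eta^pj_l^{-p},\qquad \pi_j=1/v_j,\qquad\widehat\theta_j=0 .$$
\item[3)] {\it Update.} Let $\Delta_m$ be the length of this part. Allot to each examined frequency the time
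\begin{equation}\label{water}
\tau_j=\min\{\Delta_m,(\ell-\pi_j)_+\},\quad\mbox{with $\ell$ the least number such that }\sum_j\tau_j=R_m\Delta_m .
\end{equation}
Let $U_j$ be the sum of $\varphi_j(X_i)(Y_i-\mu(X_i))$ over $\lfloor\tau_j\rfloor$ observations. The new $\widehat\theta_j$ is the solution $\vartheta$ of
\begin{equation}\label{rws}
\pi_j(\vartheta-\widehat\theta_j)-\{U_j+\tau_j(\mu_j-\vartheta)\}=0,
\end{equation}
and the new weight is $\pi_j+\tau_j$.
\end{itemize}
The estimator is $\sum_j\widehat\theta_j\varphi_j$ from the last completed epoch. The Supplement specifies the net and the finite-precision storage.

Equation (\ref{rws}) is an RWS with accumulated weight $\pi_j$. The block energies are borrowed from Efromovich and Pinsker (1984). The allocation (\ref{water}) serves the least certain coefficients first, as in the level algorithm of scheduling theory (Muntz and Coffman, 1970). It turns out to be optimal for all terminal times at once.

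\section{Theoretical properties}

We use the following conditions.
\begin{itemize}
\item[(C1)] The observations follow model (\ref{model}).
\item[(C2)] The batch sizes are nonrandom, and $|{\bm i}_j|\asymp j^a$ for some $a\ge0$.
\item[(C3)] For estimation at a point, $0<s\le2$, and ${\cal F}$ is the class of $\alpha$ with $|\alpha(x_0)|\le1$ for which there is $c\in[-1,1]$ with $|\alpha(x)-\alpha(x_0)-c(x-x_0)|\le|x-x_0|^s$ for all $x$.
\item[(C4)] For the whole curve, $s>1/2$ and ${\cal E}=\{\sum_j\theta_j\varphi_j:\sum_jj^{2s}\theta_j^2\le Q\}$.
\end{itemize}
Condition (C2) allows $k\asymp n_k^c$ for any $0<c\le1$, including single observations. It implies $b_k\asymp\log n_k$ and $n_{k+1}/n_k\to1$.

\medskip
\noindent{\bf Lemma 1.} {\it Assume (C1). Let $I$ be the index set of a run of consecutive batches, each of size at most $\Lambda$, during which a rule has at most $2^M$ states. Let $S$ and $S'$ be the states before and after the run. Let $\psi=(\psi_1,\ldots,\psi_D)^T$ be orthonormal, with $|\psi(x)|^2\le\Lambda$ for all $x$. As $|I|/\Lambda\to\infty$,
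$$\frac1{|I|}E\Big|E\Big(\sum_{i\in I}\varepsilon_i\psi(X_i)\,\Big|\,S,S'\Big)\Big|^2\le\frac{(2+o(1))M}{\log_2(|I|/\Lambda)}+o(1)D,$$
where the $o(1)$ terms depend only on $|I|/\Lambda$.}
\medskip

The left side is at most $D$, with equality when all $D$ sums are retained. Wu, Wang and Deng (2026) proved such a bound for a Gaussian mean, with 4 in place of 2, and we use their entropy potential. A small change in their last step gives the constant 2. We add the reduction from batched regression.

Call a rule with nonrandom half-lengths $r_k$ {\it honest} if
$$\limsup_{k\to\infty}\ \sup_{\alpha\in{\cal F}}\ \max\big\{P_\alpha(\widehat\alpha_k-\alpha(x_0)>r_k),\ P_\alpha(\widehat\alpha_k-\alpha(x_0)<-r_k)\big\}\le\delta .$$

\noindent{\bf Theorem 1.} {\it Under (C1)--(C3) there are positive constants $c$, $C$ and $L_0$ with the following properties.
\begin{itemize}
\item[(i)] Some honest fixed-horizon rule has $\limsup M_k/b_k\le L_0$ and $r_k/r^*_{n_k}\to1$.
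\item[(ii)] For $L\ge1$, every honest perpetual rule with $\limsup M_k/b_k\le L$ satisfies
$$\limsup_{k\to\infty}r_k/r^*_{n_k}\ge1+cL^{-3}.$$
\item[(iii)] For $L\ge L_0$, the perpetual rule (\ref{local}) with a suitable $\nu$ has $\limsup M_k/b_k\le L$ and is honest with $r_k=(1+CL^{-3})r^*_{n_k}$.
\end{itemize}}

The obstruction is not peculiar to the optimal kernel or to a worst-case criterion.

\medskip
\noindent{\bf Theorem 2.} {\it Assume (C1) and (C2) with $\alpha=0$. Let $K$ be bounded and integrable with $\int K=1$, and let $h_n=cn^{-\gamma}$ with $c>0$ and $0<\gamma<1$. Let $\alpha_k^*$ be the full-data N-W estimator at $x_0$ with bandwidth $h_{n_k}$. No perpetual rule with $M_k=O(\log n_k)$ satisfies $\widehat\alpha_k-\alpha^*_k=o_p((n_kh_{n_k})^{-1/2})$.}

\medskip
\noindent{\bf Remark 1. The oracle bandwidth.} {\it
\begin{enumerate}
\item[1)] We use equal-tailed intervals because, for this criterion, the oracle kernel estimator is asymptotically optimal among all estimators.
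\item[2)] The proof of Theorem 1(ii) needs honesty only at the functions $\pm G_u$, so it also covers H\"older balls with $s\le1$. It uses only terminal times within a bounded factor of each other. Thus knowing the order of magnitude of $n$ does not remove the loss.
\end{enumerate}}

We turn to the whole curve. For a function $\beta\ge0$ on $[0,1]$, let ${\cal T}(\beta)$ be the set of functions $T(z)=\int_0^1e(t,z)dt$, $z>0$, where $e$ is measurable and
$$0\le e\le1,\qquad\int_0^\infty e(t,z)dz\le\beta(t).$$
Here $e(t,z)$ is the fraction of the observations near time $tn$ that is used for frequency $zd_n$. Define
\begin{equation}\label{psi}
\Psi(T,w)=\int_0^w\frac{(1-(z/w)^s)^2}{T(z)}dz+q_sw^{-2s},\qquad
{\cal V}(\beta)=\frac{s+1}{s}\inf_{T\in{\cal T}(\beta),\,w>0}\Psi(T,w).
\end{equation}
Let $\rho(\kappa)={\cal V}(\beta)$ for $\beta(t)=\kappa t^{1/p}$, and let $\rho_0(\kappa)={\cal V}(\beta)$ for $\beta\equiv\kappa$.

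\medskip
\noindent{\bf Theorem 3.} {\it Assume (C1), (C2) and (C4), and let $0<\kappa<\infty$.
\begin{itemize}
\item[(i)] With the infimum taken over all rules such that $\limsup M_k/(d_{n_k}b_k)\le\kappa$,
$$\inf\ \limsup_{k\to\infty}\ \sup_{\alpha\in{\cal E}}\frac{E_\alpha\|\widehat\alpha_k-\alpha\|^2}{{\cal R}^*_{n_k}}=
\begin{cases}\rho(\kappa)&\mbox{for perpetual rules,}\\ \rho_0(\kappa)&\mbox{for fixed-horizon rules.}\end{cases}$$
The rules of Section 3.3 approach these values as $\eta\to0$.
\item[(ii)] $\rho_0(\kappa)=1$ if and only if $\kappa\ge1$, whereas $\rho(\kappa)>1$ for every $\kappa$. As $\kappa\to\infty$,
$$\rho(\kappa)=1+\frac{s}{(3s+2)(4s+2)}\,\kappa^{-p}+O(\kappa^{-2p}).$$
\item[(iii)] For $\kappa\ge1$,
\begin{equation}\label{closed}
\rho(\kappa)=\frac{s+1}{s}\int_0^w\frac{1-(z/w)^s}{1-(z/\kappa)^p}dz,\quad\mbox{where $w\in(0,1)$ solves }
\int_0^w\frac{z^s(w^s-z^s)}{1-(z/\kappa)^p}dz=q_s .
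\end{equation}
\end{itemize}}

\noindent{\bf Remark 2. The oracle property and the number of batches.} {\it
\begin{enumerate}
\item[1)] With a known terminal time, full efficiency has the sharp threshold $d_{n_k}b_k$ bits. On a perpetual stream no multiple of this is enough.
\item[2)] The risk curves do not depend on the number $k$ of batches, which affects only the word length (\ref{word}). More batches cost more memory until $k$ reaches $n^{2s/p}$, and cost nothing further.
\item[3)] For $\kappa\ge1$, the optimum for $\rho(\kappa)$ in (\ref{psi}) records the lowest $\kappa d_t$ frequencies at time $t$. This supports the device of Quan and Lin (2024), who begin to record coefficients before they are needed.
\end{enumerate}}

\section{Numerical analyses}

The table gives the unavoidable excess risk $100(\rho(\kappa)-1)$, in percent. The entries are evaluations of (\ref{closed}) by geometric series, not simulations. With a known terminal time they would all be zero.
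\begin{center}
\begin{tabular}{c|c|c|c|c}
\hline
 & $\kappa=1$ & $\kappa=1.5$ & $\kappa=2$ & $\kappa=3$\\
\hline
$s=1$ & 3.8 & 1.0 & 0.42 & 0.12\\
\hline
$s=2$ & 2.8 & 0.33 & 0.078 & 0.010\\
\hline
\end{tabular}
\end{center}
The loss never vanishes, but a modest increase in storage makes it small.

\section{Conclusions and future works}

At the order of memory that suffices for a known terminal time, the oracle bandwidth cannot be matched on a perpetual stream. The smallest loss follows a cubic law at a point and is given exactly by (\ref{psi}) for the whole curve. Renewable weighted sums attain both bounds.

The constants in Theorem 1(ii) and (iii) do not match. We have also treated only Gaussian regression with known design density, variance and smoothness. Sharp results for general local estimating equations and for non-differentiable losses remain open.

\section*{References}
\begin{description}
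\item Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. {\it Econometrica}, {\bf 86}, 655--683.
\item Belitser, E. N. and Levit, B. Y. (1995). On minimax filtering over ellipsoids. {\it Math. Methods Statist.}, {\bf 4}, 259--273.
\item Braverman, M., Garg, S. and Woodruff, D. P. (2020). The coin problem with applications to data streams. {\it Proc. 61st IEEE FOCS}.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. {\it Ann. Statist.}, {\bf 22}, 238--270.
\item Efromovich, S. (1996). On nonparametric regression for iid observations in a general setting. {\it Ann. Statist.}, {\bf 24}, 1126--1144.
\item Efromovich, S. and Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering. {\it Autom. Remote Control}, {\bf 45}, 1434--1440.
\item Fan, J. and Marron, J. S. (1994). Fast implementations of nonparametric curve estimators. {\it J. Comput. Graph. Statist.}, {\bf 3}, 35--56.
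\item Fan, K. (1953). Minimax theorems. {\it Proc. Natl. Acad. Sci. USA}, {\bf 39}, 42--47.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, {\bf 1}, 59--79.
\item Hall, P. and Patil, P. (1994). On the efficiency of on-line density estimators. {\it IEEE Trans. Inform. Theory}, {\bf 40}, 1504--1512.
\item Kong, E. and Xia, Y. (2019). On the efficiency of online approach to nonparametric smoothing of big data. {\it Statistica Sinica}, {\bf 29}, 185--201.
\item Lin, L., Li, W. and Lu, J. (2020). Unified rules of renewable weighted sums for various online updating estimations. arXiv:2008.08824.
\item Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. {\it J. R. Statist. Soc. B}, {\bf 82}, 69--97.
\item McNaughton, R. (1959). Scheduling with deadlines and loss functions. {\it Management Sci.}, {\bf 6}, 1--12.
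\item Morris, R. (1978). Counting large numbers of events in small registers. {\it Comm. ACM}, {\bf 21}, 840--842.
\item Muntz, R. R. and Coffman, E. G. (1970). Preemptive scheduling of real-time tasks on multiprocessor systems. {\it J. ACM}, {\bf 17}, 324--338.
\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. {\it Probl. Inform. Transm.}, {\bf 16}, 120--133.
\item Quan, M. and Lin, Z. (2024). Optimal one-pass nonparametric estimation under memory constraint. {\it J. Am. Statist. Ass.}, {\bf 119}, 285--296.
\item Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. {\it Ann. Statist.}, {\bf 6}, 1122--1137.
\item Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. {\it Technometrics}, {\bf 58}, 393--403.
\item Wainwright, M. J. (2019). {\it High-Dimensional Statistics}. Cambridge University Press.
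\item Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
\item Yang, Y. and Yao, F. (2023). Online estimation for functional data. {\it J. Am. Statist. Ass.}, {\bf 118}, 1630--1644.
\item Yi, H., Wang, Z. and Zhao, X. (2026). Renewable estimation for generalized nonparametric regression with dynamic spline bases and likelihood pullback. arXiv:2611.20904.
\item Zhang, T. and Simon, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. {\it Ann. Statist.}, {\bf 50}, 2848--2871.
\item Zhu, Y. and Lafferty, J. (2018). Quantized minimax estimation over Sobolev ellipsoids. {\it Inf. Inference}, {\bf 7}, 31--82. arXiv:1503.07368.
\end{description}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplement}
\subsection*{S.1. Proofs}

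The letters $c$ and $C$ denote positive constants that may change from line to line. An input is a batch together with its seed.

\medskip
\noindent{\it Proof of Lemma 1.} The state $S$ is independent of the inputs of the run, so we may condition on it.

{\it Step 1: Gaussian increments.} Consider $N$ updates from a fixed state, with independent inputs and at most $2^M$ states. Let $g_t\sim N(0,{\rm Id}_D)$ be a function of input $t$. Continue for $N'$ further steps with fresh $g_t$ and a frozen state. Put $A_t=E(g_1+\cdots+g_t|S_t)$ and $V_t=E|A_t|^2$. Then $A_t=E(A_{t-1}+g_t|S_t)$. So $\epsilon_t=A_{t-1}+g_t-A_t$ satisfies
$$E(\epsilon_t|S_t)=0,\qquad E|\epsilon_t|^2=V_{t-1}+D-V_t .$$

Let $g$ be an independent standard normal vector, let ${\sf h}$ denote differential entropy, and put
$$P_t(\lambda)={\sf h}(A_t+\sqrt\lambda g)-{\sf h}(\sqrt\lambda g).$$
This is the mutual information of $A_t$ and $A_t+\sqrt\lambda g$, so $P_t(\lambda)\le M\ln2$ and $P_0=0$. If $f$ is the density of $A_t+\sqrt\lambda g$, then $\ln f(y)+|y|^2/(2\lambda)$ is convex. Gibbs' inequality and conditional Jensen's inequality give
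$${\sf h}(A_{t-1}+g_t+\sqrt\lambda g)\le-E\ln f(A_t+\sqrt\lambda g+\epsilon_t)\le{\sf h}(A_t+\sqrt\lambda g)+\frac{E|\epsilon_t|^2}{2\lambda}.$$
The left side is ${\sf h}(A_{t-1}+\sqrt{\lambda+1}g)$. Since $\ln(1+x)\ge x-x^2/2$,
$$P_t(\lambda)\ge P_{t-1}(\lambda+1)+\frac{V_t-V_{t-1}}{2\lambda}-\frac{D}{4\lambda^2}.$$
Iterating from $\lambda=1$ gives $\sum_{l=1}^t(V_{t+1-l}-V_{t-l})/l\le2M\ln2+D$. Summing over $t\le N+N'$ gives
$$V_N\ln N'\le\sum_{l=1}^{N+N'}\frac{V_{N+N'+1-l}}{l}\le(N+N')(2M\ln2+D),$$
because $V_t\ge0$, and $V_t=V_N$ for $t\ge N$. With $N'=\lceil N/\ln N\rceil$,
\begin{equation}\label{gauss}
V_N/N\le(2+o(1))M/\log_2N+o(1)D .
\end{equation}

{\it Step 2: Regression.} Let $m=\Lambda\ln(|I|/\Lambda)$. Merge consecutive batches into $N$ groups of sizes in $[m,m+\Lambda]$, except that the last may be smaller. Then $Nm\sim|I|$ and $\ln N\sim\ln(|I|/\Lambda)$.

Given the design, the sum $Z_t=m^{-1/2}\sum\varepsilon_i\psi(X_i)$ over group $t$ is $N(0,\Gamma_t)$, where $\Gamma_t=m^{-1}\sum\psi(X_i)\psi(X_i)^T$. After enlarging the seed, we can write $Z_t=\Gamma_t^{1/2}g_t$ with $g_t$ standard normal and independent of the design. For a full group,
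$$E|Z_t-g_t|^2\le E\|\Gamma_t-{\rm Id}\|_F^2\le(\Lambda/m)^2D+2\Lambda D/m=o(1)D .$$
For the last group the bound is $O(D)$. The vectors $Z_t-g_t$ are independent and centred, so $E|\sum_t(Z_t-g_t)|^2=o(1)ND$. The lemma follows from (\ref{gauss}), the triangle inequality and $V_N\le ND$. $\square$

\medskip
\noindent{\it Proof of Theorem 1.} {\it Parts (i) and (iii).} Write $n=n_k$, $r=r_n^*$, $h=r^{1/s}$, $G=G_r$ and $\varrho(x)=|x-x_0|^s$. Note that $nr^2h\asymp1$. Since the grids are nested, (\ref{local}) equals $\sum_i\omega_i(X_i)Y_i/\sum_i\omega_i(X_i)$ with the following weights. Put $l_i=\iota(n)-\iota(i)$. If $l_i>2\nu$, then $\omega_i=0$. Otherwise $\omega_i(x)$ is the value at $u=r$ of the linear interpolant of $u\mapsto G_u(x)$ over a cell that contains $r$. This cell lies in $[r/2,2r]$ and has width $\Delta_i\le2^{1+l_i/2-\nu}r$.

In the second case $0\le\omega_i-G\le\Delta_i$. Moreover $\omega_i(x)=G(x)$ unless $\varrho(x)$ lies in the cell, and such $x$ have measure at most $Ch\Delta_i/r$. So in both cases
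$$e_i:=\tfrac12\|\omega_i-G\|^2+\int\omega_i\,(\varrho-r)_+\le Cr^2h\,2^{3l_i/2}8^{-\nu}.$$
For $l\ge1$, the inequality $l_i\ge l$ implies $r_i^*>2^{l-1}r$, and hence $i\le4^{1-l}n$, since $p/s>2$. Therefore $\sum_ie_i\le Cnr^2h8^{-\nu}$ and $\sum_i\int\omega_i\ge cnrh$.

Now use $\zeta\sqrt V\le(\zeta^2+V)/2$, $\zeta^2=n\|G\|^2$ and $\varrho-r=(\varrho-r)_+-G$. They give
\begin{equation}\label{length}
\sum_i\int\omega_i\varrho+\zeta\Big(\sum_i\|\omega_i\|^2\Big)^{1/2}\le r\sum_i\int\omega_i+\sum_ie_i\le(1+C8^{-\nu})\,r\sum_i\int\omega_i .
\end{equation}
Given the design, $(\widehat\alpha_k-\alpha(x_0))\sum_i\omega_i(X_i)$ is normal with variance $\sum_i\omega_i(X_i)^2$. Its mean is at most
$$\sum_i\omega_i(X_i)\varrho(X_i)+\Big|\sum_i\omega_i(X_i)(X_i-x_0)\Big|$$
in absolute value. The weights are symmetric about $x_0$, bounded by $2r$, and zero for $|x-x_0|>Ch$. By Chebyshev's inequality the last sum is $O_p(h)=o_p(nr^2h)$, and the other three sums are $1+o_p(1)$ times their means. These statements do not involve $\alpha$. So (\ref{length}) gives honesty with $r_k=(1+2C8^{-\nu})r$.

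The rule keeps $O(2^\nu)$ sums. At observation $t$, truncate $Y_t$ at $\pm t$ and round the sums to multiples of $t^{-3}$. Each sum then takes $O(\log t)=O(b_k)$ bits. The shell in use at time $n$ was opened after time $c_\nu n$. Hence its rounding error is $O(n^{-2})$, and the truncation is inactive with probability tending to one, uniformly over ${\cal F}$. Taking the largest admissible $\nu$, so that $2^\nu\asymp L$, proves (iii). For (i), use $\omega_i=G$ for all $i$, truncation at $\pm n$ and precision $n^{-3}$. This needs two sums.

{\it Part (ii).} Suppose that $\limsup r_k/r^*_{n_k}<1+\epsilon$ with $0<\epsilon\le1$. We show that $\epsilon\ge cL^{-3}$. The constants below do not depend on $L$ or $\epsilon$. Let $t\to\infty$ along batch ends, and let $S$ be the state at time $t$. Put $m=\lceil2L\rceil$ and
$$u_j=\frac{r_t^*}{4}\Big(1+\frac{j}{2m}\Big),\qquad0\le j\le2m .$$
All expectations are under $\alpha=0$.

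Fix $u=u_j$, and let $n=n_k$ be the first batch end with $(1+\epsilon)r_n^*\le u$. Then $n\ge4t$ and $n\|G_u\|^2\to\zeta_\epsilon^2:=\zeta^2(1+\epsilon)^{p/s}$. Also $r_k<u$ for large $t$. Let $\chi=1$ if $\widehat\alpha_k>0$ and $\chi=-1$ otherwise. By honesty, $\chi$ tests $G_u$ against $-G_u$ with errors summing to at most $2\delta+o(1)$.

Put $W_l=\sum_{i\le l}G_u(X_i)\varepsilon_i$ and $V=\sum_{i\le n}G_u(X_i)^2$, so that $V\to\zeta_\epsilon^2$ in $L^2$. The likelihood ratios of $\pm G_u$ to $0$ are $\exp(\pm W_n-V/2)$. The sum of the errors of $\chi$ is therefore $1-E(\chi e^{-V/2}\sinh W_n)$. For the test ${\rm sign}(W_n)$ this sum tends to $2\Phi(-\zeta_\epsilon)\ge2\delta-C\epsilon$. Subtract, and use $|\sinh W|-\chi\sinh W\ge|W|-\chi W\ge0$, to obtain
\begin{equation}\label{regret}
E|W_n|-E(\chi W_n)\le C\epsilon+o(1).
\end{equation}

Let $\widehat W=E(W_t|S)$. Since $\chi$ is a function of $S$ and later inputs,
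$$E(\chi W_n)=E\{\chi(\widehat W+W_n-W_t)\}\le E|\widehat W+W_n-W_t| .$$
Let $f(x)=E|x+\sigma g|$, where $g\sim N(0,1)$ and $\sigma^2=(n-t)\|G_u\|^2\in[c,C]$. The increment $W_n-W_t$ is conditionally normal with variance $\sigma^2+o_{L^2}(1)$. So $E|x+W_n-W_t|=f(x)+o(1)$ uniformly in $x$, and (\ref{regret}) gives
$$E\{f(W_t)-f(\widehat W)-f'(\widehat W)(W_t-\widehat W)\}=Ef(W_t)-Ef(\widehat W)\le C\epsilon+o(1).$$
The function $f''$ is twice a normal density. Hence, for every $A>0$,
\begin{equation}\label{track}
E\{(W_t-\widehat W)^2;\ |W_t|\le A,\ |\widehat W|\le A\}\le C_A\epsilon+o(1).
\end{equation}
The excluded event has probability at most $2\zeta^2/A^2$, since $EW_t^2\le\zeta^2$.

For $1\le j\le m$ consider $G_{u_{2j-2}}-2G_{u_{2j-1}}+G_{u_{2j}}$. As a function of $\varrho$ this is a tent on $[u_{2j-2},u_{2j}]$, of height $r_t^*/(8m)$. Its squared norm is of exact order $m^{-3}/t$. Let $\psi_j$ be its normalization. The $\psi_j$ are orthonormal, and $|\psi|^2=O(t^{1/p})$ for fixed $m$. Put
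$$Z_j=t^{-1/2}\sum_{i\le t}\psi_j(X_i)\varepsilon_i,\qquad\widehat Z_j=E(Z_j|S).$$
Then $EZ_j^2=1$ and $EZ_j^4\to3$, so $E(Z_j-\widehat Z_j)^4\le49$ for large $t$. Each $Z_j$ is a combination of three of the variables $W_t$, with coefficients $O(m^{3/2})$. By (\ref{track}) and the Cauchy--Schwarz inequality,
$$E(Z_j-\widehat Z_j)^2\le C_A\epsilon m^3+7(6\zeta^2/A^2)^{1/2}+o(1).$$
Choose $A$ so that the middle term is $1/4$.

Finally apply Lemma 1 to $I=(0,t]$. If $t=n_{k'}$, we can take $\Lambda\asymp\max\{(k')^a,t^{1/p}\}$, and then $\log_2(t/\Lambda)=2b_{k'}+O(1)$. The lemma gives $\sum_jE\widehat Z_j^2\le L+o(1)\le m/2+o(1)$. So the average of $E(Z_j-\widehat Z_j)^2$ is at least $1/2-o(1)$. Thus $C_A\epsilon m^3\ge1/4$, and $m\le3L$ completes the proof. $\square$

\medskip
\noindent{\it Proof of Theorem 2.} Suppose that such a rule exists. At batch ends $n$, the variable $W=(nh_n)^{-1/2}\sum_{i\le n}K((X_i-x_0)/h_n)\varepsilon_i$ is then within $o_p(1)$ of a function of the state. It is bounded in $L^4$, so its expected conditional variance given the state tends to zero.

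Fix $m$, let $S$ be the state at a batch end $t\to\infty$, and take for $n$ the first batch end at or after $jt$, for $j=1,\ldots,m$. The state at $n$ is a function of $S$ and later inputs. So the part of $W$ with $i\le t$ has expected conditional variance $o(1)$ given $S$.

The Gram matrix of the $m$ functions $h_t^{-1/2}K((x-x_0)/h_n)$ converges to that of the dilates $K(j^\gamma\,\cdot)$ in $L^2(\mathbb R)$. These dilates are linearly independent. Indeed, the substitutions $x=\pm e^y$ turn a relation among them into a relation among translates of a nonzero $L^2$ function. Its Fourier transform would then be annihilated by a nonzero exponential polynomial, which is impossible.

After orthonormalizing, the left side of Lemma 1 for $I=(0,t]$ tends to $m$. Since $\log(t/\Lambda)\asymp\log t$, the limit superior of the right side is bounded independently of $m$. This is a contradiction for large $m$. $\square$

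\medskip
\noindent{\it Proof of Theorem 3.} Let $\beta(t)=\kappa t^{1/p}$ in the perpetual case and $\beta\equiv\kappa$ in the fixed-horizon case.

{\it Step 1: The variational problem, and parts (ii) and (iii).} Define
$${\cal B}(v,T)=\int_0^\infty\frac{v(z)}{1+v(z)T(z)}dz .$$
For any real $\lambda$,
\begin{equation}\label{linear}
v/(1+vT)\le\lambda^2/T+(1-\lambda)^2v,
\end{equation}
with the convention $0/0=0$. Taking $\lambda=(1-(z/w)^s)_+$ shows that ${\cal B}(v,T)\le\Psi(T,w)$ whenever $\int z^{2s}v\le q_s$. We claim that
\begin{equation}\label{dual}
\inf_{T\in{\cal T}(\beta),\,w>0}\Psi(T,w)=\sup_v\inf_{T\in{\cal T}(\beta)}{\cal B}(v,T),
\end{equation}
where $v$ ranges over nonnegative, compactly supported step functions with $\int z^{2s}v<q_s$.

The theorem of Fan (1953) allows infimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in one variable, and concave on a convex set in the other. It applies here. The admissible $e$ form a weakly compact convex subset of $L^2$, and ${\cal B}$ is concave in $v$ and convex and norm continuous in $e$.

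Now fix $T$ with $\sup_v{\cal B}(v,T)<\infty$. The constraint on $v$ is strictly feasible, so Lagrange duality gives a multiplier $y\ge0$ with
$$\sup_v{\cal B}(v,T)=yq_s+\int_0^\infty\sup_{v\ge0}\Big\{\frac{v}{1+vT(z)}-yz^{2s}v\Big\}dz=yq_s+\int_0^\infty\frac{(1-\sqrt y\,z^s)_+^2}{T(z)}dz .$$
Since $T\le1$, we have $y>0$. The right side is $\Psi(T,w)$ with $y=w^{-2s}$. This proves (\ref{dual}).

Let $T_0$ correspond to $e=1\{z\le\beta(t)\}$. Thus $T_0=(1-(z/\kappa)^p)_+$ in the perpetual case, and $T_0=1_{[0,\kappa]}$ in the other. Every $T\in{\cal T}(\beta)$ satisfies $\int_0^zT\le\int_0^1\min\{z,\beta(t)\}dt=\int_0^zT_0$. Hence
\begin{equation}\label{major}
\int u^2T\le\int u^2T_0\quad\mbox{for every nonincreasing }u\ge0 .
\end{equation}
The function $v_*=(z^{-s}-1)_+$ has $\int z^{2s}v_*=q_s$. Convexity in $T$ and (\ref{major}) give
$$\Psi(T,w)\ge{\cal B}(v_*,T)\ge\frac{s}{s+1}+\int_0^1(1-z^s)^2(1-T_0)dz .$$
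On the other hand,
$$\Psi(T_0,1)=\frac{s}{s+1}+\int_0^1(1-z^s)^2(T_0^{-1}-1)dz .$$
These two relations prove (ii), because $\int_0^1z^p(1-z^s)^2dz=s^2/\{(s+1)(3s+2)(4s+2)\}$.

For (iii), the integral that defines $w$ in (\ref{closed}) increases continuously from $0$ and exceeds $q_s$ at $w=1$. So $w$ exists and is unique. Put $v=((w/z)^s-1)/T_0$ on $(0,w)$ and $v=0$ elsewhere. Then $\int z^{2s}v=q_s$. The function $u=v/(1+vT_0)$ equals $(1-(z/w)^s)/T_0$ on $(0,w)$, and ${\cal B}(v,T_0)=\Psi(T_0,w)=\int u$. On $(0,w)$,
$$z(\ln u)'=\frac{p}{(\kappa/z)^p-1}-\frac{s}{(w/z)^s-1}\le0,$$
since $w\le\kappa$ and $(x^r-1)/r$ increases in $r$ for $x>1$. By convexity and (\ref{major}), every admissible $T$ and every $w'>0$ satisfy
$$\Psi(T,w')\ge{\cal B}(v,T)\ge{\cal B}(v,T_0)-\int u^2(T-T_0)\ge\int u .$$
This proves (iii).

{\it Step 2: The lower bound in (i).} We follow the van Trees approach to Pinsker's theorem (Belitser and Levit, 1995). Write $n=n_k$ and $d=d_n$. Fix $v$ as in (\ref{dual}), and fix $\eta>0$. Let $\theta_j=(v(j/d)/n)^{1/2}\omega_j$. Here the $\omega_j$ are independent, with a common smooth, compactly supported density that has mean zero, variance one and Fisher information at most $1+\eta$. Only frequencies $j\le D$, with $D\asymp d$, are involved.

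By Hoeffding's inequality, $\alpha\notin{\cal E}$ has prior probability at most $e^{-cd}$. Projecting $\widehat\alpha_k$ on ${\cal E}$ does not increase the loss on ${\cal E}$, and it makes the loss bounded on the support of the prior. So the maximal risk is at least the Bayes risk minus $Ce^{-cd}$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a scalar from below by the reciprocal of the sum of the prior information and the prior mean of the Fisher information. Applying it to each $\theta_j$, the Bayes risk is at least
\begin{equation}\label{trees}
\frac{1}{(1+\eta)n}\sum_{j\le D}\frac{v(j/d)}{1+v(j/d)F_j/n},\qquad
F_j=E\Big\{E_\alpha\Big(\sum_{i\le n}\varepsilon_i\varphi_j(X_i)\,\Big|\,S_k\Big)\Big\}^2 .
\end{equation}
The outer expectation includes the prior.

Fix $N$, and cut the stream at batch ends into runs $I_1,\ldots,I_N$ of lengths $(1+o(1))n/N$. Let $A_{lj}$ be the conditional expectation, under $\alpha$, of $\sum_{i\in I_l}\varepsilon_i\varphi_j(X_i)$ given the states at the two ends of $I_l$. Given the states at all the cuts, the inputs of each run have a law that depends only on its two end states. So the conditional expectation of the full sum given these states is $\sum_lA_{lj}$. The $A_{lj}$ are martingale differences in $l$. Thus
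$$F_j\le\sum_l|I_l|\,e_{lj},\qquad e_{lj}:=EA_{lj}^2/|I_l|\in[0,1].$$

Apply Lemma 1 with $\Lambda\asymp\max(k^a,d)$, so that $\log_2(|I_l|/\Lambda)=2b_k+O(1)$. The memory during $I_l$ is at most $(\beta(l/N)+o(1))db_k$. The lemma is uniform in $\alpha$, and it gives
$$\sum_{j\le D}e_{lj}\le(\beta(l/N)+o(1))d .$$
Set $e(t,z)=e_{l,\lceil zd\rceil}$ for $l/N<t\le(l+1)/N$, $1\le l<N$ and $z\le D/d$. Set $e=0$ elsewhere. After division by $1+o(1)$, this defines $T\in{\cal T}(\beta)$ with $F_{\lceil zd\rceil}/n\le T(z)+1/N+o(1)$ for $z\le D/d$.

Since $v$ is a bounded step function, (\ref{trees}) is at least
$$\frac{d}{(1+\eta)n}\Big\{\inf_T{\cal B}(v,T)-C_v/N-o(1)\Big\}.$$
Let $k\to\infty$, then $N\to\infty$ and $\eta\to0$, and use (\ref{dual}). This proves the lower bound.

{\it Step 3: Storage.} The remaining steps analyse the rule of Section 3.3. All bounds are uniform over $\alpha\in{\cal E}$, and constants may depend on $\eta$. The functions in ${\cal E}$ are uniformly bounded, because $s>1/2$. Within an epoch write $t=t_m$ and $d=d_t$. Then $R_m\asymp d$ and $d^{-2s}\asymp d/t$.

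The $\epsilon$-entropy of ${\cal E}$ is $O(\epsilon^{-1/s})$ (Wainwright, 2019, Example 5.12). So we can take $\mu$ from a $Cd^{-s}$-net in ${\cal E}$ with $e^{O(d)}$ elements, all supported on $j\le d$.

Truncate the responses at $\pm t$ and round the observations to multiples of $t^{-5}$. This changes each required sum by $O(1)$ in $L^2$, and confines its partial sums to $[-Ct^2,Ct^2]$. Observations are added in packets. If $1/(1+a)\le2s/p$, a packet is the part of a batch within the current part of the epoch. Otherwise it consists of $\lceil d/\ln t\rceil$ observations, or fewer at the end of a part, held in a buffer of $O(d)$ bits. In both cases the number $N$ of packets in the epoch satisfies $\frac12\log_2N\le b_k+O(\log\log t)$, where $k$ is the current batch.

A running sum is kept in a randomly rounded floating-point register, in the manner of Morris (1978). Let $\epsilon=1/(\sqrt N\ln t)$. Take a grid in $[-Ct^2,Ct^2]$ with $O(\epsilon^{-1}\ln t)$ points, whose gap around any $x$ is at most $\epsilon\max(1,|x|)$. After each addition, truncate to this interval and round without bias to a neighbouring grid point. If $\Sigma_l$ are the exact partial sums and $o_l$ the errors, then, given the data,
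$$Eo_l^2\le Eo_{l-1}^2+\epsilon^2(1+2\Sigma_l^2+2Eo_{l-1}^2).$$
The final mean squared error is therefore at most $C(\ln t)^{-2}(1+\max_l\Sigma_l^2)$. A finished sum is rounded to the same kind of grid with $\epsilon=1/\ln t$, which adds an error of the same order. By Doob's inequality, each sum of $\varphi_j(X_i)(Y_i-\mu(X_i))$ is thus obtained with an error $o_j$ such that
\begin{equation}\label{round}
E(o_j^2\,|\,\mu)\le C(\ln t)^{-2}\{t+t^2(\theta_j-\mu_j)^2\}.
\end{equation}
This includes the case $\mu=0$ used in part 2. A running sum takes $b_k+O(\log\log t)$ bits, and a finished one takes $O(\log\log t)$ bits.

The allocation (\ref{water}) needs only $R_m$ registers (McNaughton, 1959). Lay intervals of lengths $\lfloor\tau_j\rfloor$ end to end, and cut them into pieces of length $\Delta_m$, one for each register. A frequency that is cut receives two stretches of observations. They are disjoint because $\tau_j\le\Delta_m$.

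The state consists of the buffer, the running registers, and the centres and finished sums of all epochs so far. The quantities $v_j$, $\pi_j$, $\tau_j$ and $\widehat\theta_j$ are functions of it. The record of an epoch takes $O(d\log\log t)$ bits, and these sizes grow geometrically. The total memory is $R_mb_k+O(d\log\log t)$, as required.

{\it Step 4: Centres and energies.} Let $\mu^{(m)}$ be the centre produced in epoch $m$. In part 1 each frequency $j\le d$ receives at least $ct$ observations. Moving to the net at most doubles the error and adds $Cd^{-s}$. By (\ref{round}),
$$E\|\mu^{(m)}-\alpha\|^2\le Cd/t+C(\ln t)^{-2}E\|\mu^{(m-1)}-\alpha\|^2 .$$
Induction gives
\begin{equation}\label{centre}
E\|\mu^{(m)}-\alpha\|^2\le Cd_{t_m}/t_m .
\end{equation}

Let $E_l=\sum_{j\in B_l}\theta_j^2\le Qj_l^{-2s}$. A block examined after the first epoch has $j_l\asymp d$. Before rounding, its two vectors of averages are independent and unbiased, with covariance matrices of operator norm $O(1/t)$. Their inner product has mean $E_l$ and variance $O(E_l/t+d/t^2)=o(d^2/t^2)$. By (\ref{round}), rounding changes it by $o(d/t)$ in $L^1$. Hence
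\begin{equation}\label{energy}
E|\widehat E_l-E_l|\le\epsilon_lj_l^{-2s},\quad\mbox{where $\epsilon_l\le Q$ and $\epsilon_l\to0$.}
\end{equation}

The $v_j$ depend only on part 2 of the epochs. They satisfy $cj^{-p}\le v_j\le Cj^{-p}$, with constants that do not depend on $H$. Suppose that (\ref{water}) were run over all $j\ge1$, including blocks examined in the future. Then $\ell\le\max_{j\le R_m}\pi_j+\Delta_m\le Ct$, while $\pi_j\ge j^p/C$. For large $H$ no frequency above $Hd$ would be served. So the actual rule coincides with this one, and we may regard every $\pi_j$ as starting from $1/v_j$.

{\it Step 5: The allocation is optimal for all terminal times.} For a sequence $\pi$ and a real $y$, put $D_y(\pi)=\sum_j(y-\pi_j)_+$. Call an allocation $\tau'$ feasible in epoch $m$ if $0\le\tau_j'\le\Delta_m$ and $\sum_j\tau'_j\le R_m\Delta_m$. Any such allocation satisfies
$$D_y(\pi+\tau')\ge\max\{D_{y-\Delta_m}(\pi),\ D_y(\pi)-R_m\Delta_m\}.$$
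The allocation (\ref{water}) gives equality for all $y$, with the first term if $y\le\ell$ and the second if $y>\ell$. By induction over the epochs, its weights $\pi$ and the weights $\pi'$ of any feasible schedule with the same start satisfy $D_y(\pi)\le D_y(\pi')$ for all $y$, after every epoch. Since $1/x=\int_0^\infty2y^{-3}(y-x)_+dy$, it follows that
\begin{equation}\label{greedy}
\sum_j1/\pi_j\le\sum_j1/\pi_j',\qquad\min_j\pi_j\ge\min_j\pi'_j .
\end{equation}

Fix $(e,w)$ that is nearly optimal in (\ref{psi}). Mixing in a small multiple of $\min\{1,\beta(t)/w\}1\{z\le w\}$, we may assume that $T$ is bounded away from zero on $[0,w]$. Then take $\eta$ small. The constants in the $O(\eta)$ terms below do not depend on $\eta$.

Let $n$ be the end of the last completed epoch, and now write $d=d_n$. Define a comparison schedule by
$$\tau'_{jm}=(1-4\eta)\,d\int_{t_m}^{t_{m+1}}\int_{(j-1)/d}^{j/d}e(t/n,z)\,dz\,dt\qquad\mbox{if }\eta^pn\le t_m<n,$$
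and by $\tau'_{jm}=0$ in earlier epochs. It is feasible for large $n$ in both cases, because $(1-4\eta)(1+\eta)<1-2\eta$. For $j\le wd$,
$$\sum_m\tau'_{jm}\ge(1-O(\eta))\,nd\int_{(j-1)/d}^{j/d}T(z)dz .$$
For $j>wd$ we have $1/v_j\ge cn$. So (\ref{greedy}) gives
\begin{equation}\label{floor}
\pi_j\ge cn\quad\mbox{for all }j .
\end{equation}

Next bound $1/\pi'_j$ by (\ref{linear}). Take $\lambda=1$ for $j\le\eta d$, and $\lambda=(1-(j/(wd))^s)_+$ otherwise. By Jensen's inequality the variance terms sum to at most
$$\frac dn\Big\{\int_0^w\frac{(1-(z/w)^s)^2}{T(z)}dz+O(\eta)\Big\}.$$
The bias terms sum to at most
$$(1+\eta)^{2s}Q(wd)^{-2s}+\sum_{l:\,j_{l+1}>\eta d}|\widehat E_l-E_l|+O(\eta)d^{-2s},$$
where the last term comes from $\eta^pj_l^{-p}$. Now $Qd^{-2s}=q_sd/n$. So (\ref{energy}) and (\ref{greedy}) give
\begin{equation}\label{bayes}
E\sum_j1/\pi_j\le\frac dn\{\Psi(T,w)+O(\eta)+o(1)\}.
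\end{equation}

{\it Step 6: The risk.} Solving (\ref{rws}) gives $\pi_j\widehat\theta_j=\sum_m(U_{jm}+\tau_{jm}\mu_j^{(m)})$, with $\pi_j=1/v_j+\sum_m\tau_{jm}$. Thus
$$\pi_j(\widehat\theta_j-\theta_j)=-\theta_j/v_j+N_j+O_j .$$
Here $N_j$ is the sum of the exact $U_{jm}$, each centred at its conditional mean $\lfloor\tau_{jm}\rfloor(\theta_j-\mu^{(m)}_j)$. The term $O_j$ collects the rounding errors, including those from $\tau_{jm}-\lfloor\tau_{jm}\rfloor$. By (\ref{round}), (\ref{centre}) and (\ref{floor}),
$$\Big(E\sum_jO_j^2/\pi_j^2\Big)^{1/2}\le\frac Cn\sum_m\frac{(d_{t_m}t_m)^{1/2}}{\ln t_m}=o\big((d/n)^{1/2}\big).$$

Condition on parts 1 and 2 of all epochs. Then $N_j$ has mean zero and variance at most $\sum_m\tau_{jm}(1+2\|\mu^{(m)}-\alpha\|^2)$. By (\ref{centre}) and (\ref{floor}), the terms that involve $\mu^{(m)}$ add $O(d^2/n^2)$ to the risk. What remains is the expectation of
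$$\sum_j\frac{\theta_j^2/v_j^2+\sum_m\tau_{jm}}{\pi_j^2}=\sum_j\frac1{\pi_j}+\sum_j\frac{\theta_j^2-v_j}{(v_j\pi_j)^2}.$$
Both $v_j$ and $\pi_j$ are constant on each block, and $v_j\pi_j\ge\max\{1,c(d/j)^p\}$. By (\ref{energy}), the last sum has expectation at most
$$\sum_l\epsilon_lj_l^{-2s}\min\{1,C(j_l/d)^{2p}\}=o(d^{-2s})=o(d/n).$$
With (\ref{bayes}), the maximal risk is at most $(d_n/n)\{\Psi(T,w)+O(\eta)+o(1)\}$. Finally, $n\le n_k\le(1+\eta+o(1))n$. Let $k\to\infty$ and $\eta\to0$, and then optimize over $(e,w)$. This proves the upper bound in (i). $\square$

\end{document}
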